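# Damped second order TV and TGV flows in the plane: existence and non-uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the damped flow $u_{tt}+\eta u_t+\partial J(u)\ni0$ on a bounded planar Lipschitz domain, where $J$ is the total variation (TV) or the second order total generalized variation (TGV). For all data of finite energy we construct infinitely many global weak solutions. They have continuous velocity and energy, and they obey the energy inequality up to any prescribed positive nondecreasing error. For a dense set of images there are infinitely many solutions with no error at all. For the TV flow on a rectangle we also show that strong solutions can break down in finite time and that weak–strong uniqueness fails. Whether the exact energy inequality can be met for every datum is left open.

*Keywords:* second order flow; image denoising; total variation; total generalized variation; convex integration; weak–strong uniqueness.

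## 1. Introduction.

Many denoising methods rest on a convex functional $J$ that is large on noise and moderate on edges. The standard choice is the total variation (Rudin et al., 1992). The total generalized variation (Bredies et al., 2010) was designed to avoid its staircasing. A noisy image $u_0$ can be filtered by following the gradient flow of $J$ for a limited time. The heavy ball method (Attouch et al., 2000) suggests adding inertia, which leads to
$$u_{tt}+\eta u_t+\partial J(u)\ni0,\qquad u(0)=u_0,\quad u_t(0)=u_1. \tag{1.1}$$
Here $\eta>0$, and in imaging $u_1=0$. For TV this is formally $u_{tt}+\eta u_t=\operatorname{div}(\nabla u/|\nabla u|)$ with a Neumann condition. With $E=\frac12\|u_t\|^2+J(u)$, the natural admissibility condition is
$$E(t)+\eta\int_0^t\|u_t\|^2\,ds\le E(0)\qquad\text{for all }t. \tag{1.2}$$

Baravdish et al. (2019) proposed damped flows of this type for denoising and reported a substantial saving in iterations. Their analysis concerns a version regularized by a Gaussian, on a short time interval. They also tested the TGV flow numerically, and left its existence, uniqueness and regularization property as open questions.

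For the TV flow, Dong et al. (2019, Theorems 2.1 and 2.2) state that every $u_0$ in the domain of $\partial J$ has a unique global strong solution, constructed with $u_{tt}$ bounded in $L^2$. Theorem 3.5 below is a counterexample to the existence statement. Step 3 of their proof bounds the Yosida approximations for each fixed parameter, whereas the limit requires a uniform bound.

In finite dimensions, second order inclusions of this kind are solvable (Schatzman, 1978). In function spaces the energy gives no compactness for $u_t$, so the limit of the nonlinear term cannot be identified. For the area functional, Kikuchi (2000) obtained weak solutions under the assumption that the limit conserves energy. We know of no valid unconditional existence theorem for either flow.

We prove the following on bounded Lipschitz domains in $\mathbb R^2$.

- **Existence.** For TV and TGV, all data $(u_0,u_1)\in BV\times L^2$ have infinitely many global weak solutions that satisfy (1.2) up to any prescribed nondecreasing error $\omega(t)>0$. If $J(u_0)>0$, one may instead have (1.2) with $\eta$ replaced by any $\eta'<\eta$ (Theorem 2.10).
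- **Non-uniqueness under (1.2).** For TV and TGV, a dense set of images has infinitely many global solutions with $u_1=0$ that satisfy (1.2) itself (Theorem 3.1). This cannot hold for all images, since eigenfunctions of $\partial J$ have exactly one (Theorem 3.4).
- **Strong solutions.** For TV on a rectangle, a piecewise analytic strong solution can coexist with infinitely many weak solutions satisfying (1.2) (Theorem 3.2). For uniformly convex energies this is excluded by weak–strong uniqueness (Demoulini et al., 2012). Strong solutions can also cease to exist in finite time (Theorem 3.5).
- **Regularization.** The discrepancy principle applies to all global solutions with $u_1=0$, bounded energy and finite dissipation (Theorem 4.1).

The method is convex integration (Müller & Šverák, 2003), which Zhang (2006) and Kim & Yan (2015) applied to the Perona–Malik equation. From work on the Euler equations we borrow subsolutions, staggered cells and the construction of wild data (De Lellis & Székelyhidi, 2010; Székelyhidi & Wiedemann, 2012), as well as the use of the method to prove existence (Wiedemann, 2011).

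Three ingredients are particular to (1.1). A small dry friction produces a subsolution from arbitrary data with almost no excess energy. Travelling staircases convert the defect in the relation $z=\nabla u/|\nabla u|$ into kinetic energy without raising $J$. Finally, the second order part of TGV imposes a nonlocal constraint, which we restore after every step by a minimization in the spirit of Brøndsted & Rockafellar (1965).

Section 2 treats existence, Section 3 uniqueness and strong solutions, and Section 4 the regularization property. Section 5 lists what remains open.

## 2. Existence of global weak solutions.

### 2.1 Notation and definitions

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_1$ for the $L^1$ norm or the mass of a measure, and $(f,g)=\int_\Omega f\cdot g$. For $0\le m\le\frac12$ and $u\in BV$ let
$$J_m(u)=\min_{w\in L^1(\Omega;\mathbb R^2)}\big\{(1-m)\|Du-w\|_1+\Psi(w)\big\},\qquad J=J_0, \tag{2.1}$$
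and let $J_m=\infty$ on $L^2\setminus BV$.

For TGV, $\Psi(w)=\beta\|\mathcal Ew\|_1$, where $\mathcal Ew$ is the symmetrized derivative and $\beta>0$. General weights reduce to these on multiplying $u$ by a constant. For TV, $\Psi(0)=0$ and $\Psi=\infty$ elsewhere. In that case $w=0$ throughout, and Lemmas 2.3 and 2.4 are trivial.

We use four standard facts (Bredies & Holler, 2020; Temam & Strang, 1980).

- **(F1)** $J_m(u)=\sup\{-(\operatorname{div}z,u):z\in\mathcal Z_m\}$, where $\mathcal Z_m$ consists of the $z\in C_c^\infty(\Omega;\mathbb R^2)$ with $|z|\le1-m$ and $(z,\cdot)\le\Psi$. (The usual definition of TGV uses a subset of $\mathcal Z_m$, and (2.1) bounds the supremum over the whole set.) In particular $J_m$ is a lower semicontinuous seminorm on $L^2$.
- **(F2)** The kernel $\mathcal N$ of $J$ consists of the constants for TV and of the affine functions for TGV. If $u\perp\mathcal N$, then $\|u\|+\|Du\|_1\le CJ(u)$.
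- **(F3)** $\Psi$ is lower semicontinuous on $L^1$. The set $\{\|w\|_1+\Psi(w)\le1\}$ is bounded in $L^2$ and compact in $L^1$.
- **(F4)** Every $u\in BV$ is the $L^2$ limit of functions $u_n\in W^{1,1}$ with $J_m(u_n)\to J_m(u)$.

For $m\le m'$ we have $J_{m'}\le J_m\le\frac{1-m}{1-m'}J_{m'}$. The dual norms $|f|_m=\sup\{(f,\phi):J_m(\phi)\le1\}$ satisfy
$$|f|_0\le|f|_m\le2|f|_0\le C\|f\|\qquad\text{for }f\perp\mathcal N.$$

We call $\xi=-u_{tt}-\eta u_t$ the *force* of $u$. The solution of $u_{tt}+\eta u_t=f$ with zero data is
$$\mathcal If(t)=\frac1\eta\int_0^t\big(1-e^{-\eta(t-s)}\big)f(s)\,ds .$$
For $u,\phi\in C^1([a,b];L^2)$, the weak form of $\int_a^b(\xi,\phi)\,dt$ is
$$\Lambda_u(\phi)=\int_a^b(u_t,\phi_t-\eta\phi)\,dt-(u_t,\phi)\Big|_a^b .$$

**Definition 2.1.** A *weak solution* of (1.1) on $[0,T]$ is a function $u\in C^1([0,T];L^2)$ with the given data such that $J(u(t))$ is finite and continuous, and
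$$\Lambda_u(\phi)\le\int_a^b\big(J(u+\phi)-J(u)\big)\,dt \tag{2.2}$$
for all $[a,b]\subset[0,T]$ and $\phi\in C^1([a,b];L^2)$. It is *admissible* if (1.2) holds, and *global* if it is a weak solution for every $T$. A *strong solution* is a function in $H^2(0,T;L^2)$ that satisfies (1.1) for almost every $t$.

By the chain rule (Brezis, 1973, Lemme 3.3), a strong solution is a weak solution with equality in (1.2). Weak solutions can be concatenated. The triangle inequality and the choices $\phi=\pm u$ in (2.2) give
$$\Lambda_u(\phi)\le\int_a^bJ(\phi)\,dt,\qquad\Lambda_u(u)=\int_a^bJ(u)\,dt. \tag{2.3}$$
Let $\Pi$ be the orthogonal projection onto $\mathcal N$. By (2.3), $\Pi u$ has zero force. It decouples from $u-\Pi u$ in both (2.2) and (1.2), so we may assume that the data are orthogonal to $\mathcal N$ whenever this is convenient.

**Definition 2.2.** A *subsolution* on $I=(0,T]$ or $I=[0,T]$ is a triple $u\in C^2(I;W^{1,1})$, $w\in C(I;L^1)$, $z\in C(I;C(\overline\Omega;\mathbb R^2))$ such that, at every time,

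- (S1) $(\xi,\phi)=\int_\Omega z\cdot dD\phi$ for all $\phi\in BV$, where $\xi$ is the force of $u$;
- (S2) $\|z\|_\infty<1$;
- (S3) $(z,\cdot)\le\Psi$ and $(z,w)=\Psi(w)$.

With $p=\nabla u-w$ we define the continuous functions
$$j=\|p\|_1+\Psi(w),\qquad d=\|p\|_1-(z,p),\qquad k=\|u_t\|^2+d,$$
and we put $F(t)=\frac12k(t)+j(t)+\eta\int_0^tk\,ds$. The *defect* $d\ge0$ is counted in $k$ because it will become kinetic energy. From (S1)–(S3),
$$|\xi|_0\le1,\qquad j-d=(\xi,u)\le J(u)\le j. \tag{2.4}$$

Let $E_0=\frac12\|u_1\|^2+J(u_0)$. A subsolution on $(0,T]$ *attains* $(u_0,u_1)$ if, as $t\to0$, we have $u\to u_0$ and $u_t\rightharpoonup u_1$ in $L^2$, and $\limsup(\frac12k+j)\le E_0$. Lower semicontinuity then forces $u_t\to u_1$ strongly, $j\to J(u_0)$ and $d\to0$.

### 2.2 From subsolutions to solutions

The first lemma restores (S3) when it holds only approximately.

**Lemma 2.3.** *For each $M\ge1$ there are a constant $C_M$ and a continuous increasing function $\varpi$, with $\varpi(0)=0$, such that the following holds. On an interval, let $z$ be continuous in $C(\overline\Omega)$, let $w$ be continuous in $L^1$, and let $\theta$ take values in $[0,\frac12]$. Suppose that $\|z\|_\infty+\|w\|_1+\Psi(w)\le M$ and*
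$$(z,y)\le(1-\theta)\Psi(y)+\theta\|y\|_1\quad(y\in L^1),\qquad\Psi(w)-(z,w)\le M\theta. \tag{2.5}$$
*Then there are $\hat w$, continuous in $L^1$, and $\zeta$, continuous in the $C^2$ closure of $C_c^\infty$, such that $(\hat w,z+\zeta)$ satisfies (S3) and*
$$\|\zeta\|_{C^2}\le C_M\sqrt\theta,\qquad\|\hat w-w\|_1+|\Psi(\hat w)-\Psi(w)|\le\varpi(\theta).$$

*Proof.* Fix $\varphi_l\in C_c^\infty(\Omega;\mathbb R^2)$ with dense span in $C_0$ and $\sum\|\varphi_l\|_{C^2}^2\le1$. The form $Q(y)=\sum(\varphi_l,y)^2$ is positive definite on $L^1$. By the compactness in (F3), for every $\kappa>0$,
$$\|y\|_1\le\kappa\Psi(y)+C_\kappa Q(y)^{1/2}. \tag{2.6}$$

At each time consider $\Phi(y)=\Psi(y)-(z,y)+\frac12Q(y-w)$. We have $\Phi(w)\le M\theta$. If $\Phi(y)\le M\theta$, then (2.5) gives
$$\theta\Psi(y)+\tfrac12Q(y-w)\le M\theta+\theta\|y\|_1 .$$
Using (2.6) with $\kappa=\frac12$ and Young's inequality, we obtain $\theta\Psi(y)+Q(y-w)\le C_M\theta$. If $\theta=0$, this means $y=w$. In all cases $y$ lies in a fixed compact set on which $\Psi$ is bounded.

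Hence the strictly convex functional $\Phi$ has a unique minimizer $\hat w$. By compactness and uniqueness, $\hat w$ is continuous in time. The optimality condition reads
$$z+\zeta\in\partial\Psi(\hat w),\qquad\zeta=-\sum_l(\varphi_l,\hat w-w)\varphi_l ,$$
and this is (S3) because $\Psi$ is one-homogeneous.

We have $\|\zeta\|_{C^2}\le Q(\hat w-w)^{1/2}$. The bound on $\|\hat w-w\|_1$ follows from (2.6) on optimizing $\kappa$. The bound on $\Psi(\hat w)-\Psi(w)$ then follows from $\Psi(\hat w)=(z+\zeta,\hat w)$ and $|\Psi(w)-(z,w)|\le M\theta$. ∎

**Lemma 2.4.** *Let $(u,w,z)$ be a subsolution on $I$. Let $I'\subset I''\subset I$ be compact intervals, with $I''$ a relative neighbourhood of $I'$. For $\delta>0$ let $(\bar u,\bar z)$ be smooth pairs satisfying (S1), with $\bar z=0$ outside $I'$. Suppose that $\|z+\bar z\|_\infty\le1-\mu$ on $I'$ for a fixed $\mu>0$, and that $\sup_t|(\bar z(t),y)|\to0$ as $\delta\to0$ for every $y\in L^1$.*

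*Then for small $\delta$ there are subsolutions $(u+\bar u+\mathcal If,\ w',\ z+\bar z+\tilde z)$ such that $f$, $w'-w$ and $\tilde z$ vanish outside $I''$, and*
$$\sup_t\big(\|f\|_{W^{1,1}}+\|\tilde z\|_\infty+\|w'-w\|_1+|\Psi(w')-\Psi(w)|\big)\to0 .$$

*Proof.* By (F3), $\lambda=\sup\{(\bar z(t),y):t\in I',\ \|y\|_1+\Psi(y)\le1\}$ tends to zero. Let $\theta$ be $\lambda$ times a continuous cutoff that equals one on $I'$ and vanishes outside $I''$. Then $(1-2\theta)z+\bar z$ and $w$ satisfy (2.5) on $I''$, with $M$ independent of $\delta$. Take $w'=\hat w$ and $\zeta$ from Lemma 2.3, and put $\tilde z=\zeta-2\theta z$ and $f=\operatorname{div}\zeta+2\theta\xi$. ∎

If $\nabla\bar u$ stays bounded, the new subsolution therefore satisfies, uniformly in time,
$$j'-j=\|p+\nabla\bar u\|_1-\|p\|_1+o(1),\qquad d'=\|p+\nabla\bar u\|_1-(z+\bar z,p+\nabla\bar u)+o(1). \tag{2.7}$$

A simple instance is a *ripple*. Take cutoffs $\psi(t)$ and $\chi(x)\not\equiv0$ with values in $[0,1]$, and set
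$$Y=-c\,\delta^2\psi\chi\sin(x_1/\delta)e_1,\qquad\bar u=\operatorname{div}Y,\qquad\bar z=Y_{tt}+\eta Y_t.$$
Then $\bar u$, $\bar u_t$ and $\bar z$ are $O(\delta)$. By (2.7), both $j$ and $d$ increase by $\pi_c(t)+o(1)$, where
$$\pi_c(t)=\frac1{2\pi}\int_0^{2\pi}\|p(t)+c\,\psi(t)\chi\sin\vartheta\,e_1\|_1\,d\vartheta-\|p(t)\|_1. \tag{2.8}$$

The next lemma removes the defect by means of travelling staircases.

**Lemma 2.5.** *Let $(u,w,z)$ be a subsolution on $(0,T]$, and let $0<a<T/2$ and $\rho>0$. There is a subsolution $(u',w',z')$ that coincides with it on $(0,a/2)$, has $d'\le\rho$ on $[2a,T]$, and satisfies on $(0,T]$*
$$\|u'-u\|+|j'-j|+|k'-k|\le\rho,\qquad d'\le d+\rho,\qquad\|u'_t-u_t\|^2\le d+\rho .$$

*Proof.* Fix a small $\kappa>0$. The constants in $O(\kappa)$ below depend only on $\max_{[a,T]}\|p\|_1$.

**The profile.** Choose $\gamma>0$ with $|z|\le1-4\gamma$ on $[a,T]$. There is a smooth $1$-periodic function $g$ of mean zero with
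$$g\ge-1,\qquad\gamma\max g<1,\qquad\sigma:=\gamma\int_0^1g^2\in[1-\kappa,1].$$
To obtain it, mollify the function of mean zero that takes the two values $-1$ and $(1-\kappa/2)/\gamma$.

Let $|z_0|\le1-4\gamma$ and $|n|=1$. The length of $z_0+\lambda(n-z_0)$ is at most $1-2\gamma$ for $-\gamma\le\lambda\le0$, and at most $1-4\gamma(1-\lambda)$ for $0\le\lambda\le1$. So for some $\mu>0$,
$$|z_0+\lambda(n-z_0)|\le1-3\mu\qquad(-\gamma\le\lambda\le\gamma\max g). \tag{2.9}$$

**The cells.** Divide space-time into cubes of side $h$ in the coordinates $(x_1,x_2,t+x_1)$. Let $\chi_0$ be a $1$-periodic cutoff that vanishes near the integers and equals one outside a set of measure $\kappa$ per period. Let $\psi$ be a cutoff with $\psi=0$ for $t\le a$ and $\psi=1$ for $t\ge2a$. Put
$$\chi=\psi(t)\,\chi_0(x_1/h)\,\chi_0(x_2/h)\,\chi_0((t+x_1)/h).$$
At every time $t\ge2a$, the set $\{\chi\ne1\}$ fills at most a fraction $3\kappa$ of each spatial grid square.

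Approximate $p$ in $C([a,T];L^1)$ by a continuous field that vanishes near $\partial\Omega$. Freeze this field and $z$ at one point of each cell, and call the results $p_0$ and $z_0$. For small $h$, the field $p_0$ vanishes on the cells that touch $\partial\Omega$, and on $[a,T]$
$$\|p-p_0\|_1<\kappa,\qquad\|z-z_0\|_\infty<\min(\kappa,\mu). \tag{2.10}$$
Moreover $\int(1-\chi^2)|p_0|\,dx=O(\kappa)$ for $t\ge2a$.

**The waves.** Let $G$ be periodic with $G''=g$. On a cell with $p_0\ne0$ put
$$n=\frac{p_0}{|p_0|},\qquad b_0=\gamma(n-z_0),\qquad s=\Big(\frac{b_0\cdot n}{|p_0|}\Big)^{1/2},\qquad\vartheta=\frac{n\cdot x-st}{\delta},$$
$$Y=\delta^2\chi G(\vartheta)p_0,\qquad\bar u=\operatorname{div}Y,\qquad\bar z=Y_{tt}+\eta Y_t+\nabla^\perp\big(\delta\chi G'(\vartheta)\,b_0\cdot n^\perp\big).$$
On the other cells put $\bar u=0$ and $\bar z=0$. The pair is smooth, has compact support in $\Omega$ and satisfies (S1). Up to errors $O(\delta)$,
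$$\bar u=0,\qquad\nabla\bar u=\chi g(\vartheta)p_0,\qquad\bar u_t=-s|p_0|\chi g(\vartheta),\qquad\bar z=\chi g(\vartheta)b_0 .$$

As $\delta\to0$, periodic functions of $\vartheta$ converge weakly-$*$ in $x$ to their means, uniformly in $t$. Together with (2.9) and (2.10), this shows that Lemma 2.4 applies with $I'=[a,T]$ and $I''=[a/2,T]$.

Let $e_0=|p_0|-z_0\cdot p_0$. Then $0\le e_0\le2|p_0|$, $s^2|p_0|^2=\gamma e_0$ and $\int e_0=d+O(\kappa)$. Since $1+\chi g\ge0$, formula (2.7) gives, up to errors $O(\kappa)+o(1)$ that are uniform on $[a,T]$,
$$j'-j=\int\chi g|p_0|=0,\qquad d'=\int(1+\chi g)(1-\gamma\chi g)e_0=\int(1-\sigma\chi^2)e_0,$$
$$\|u'_t-u_t\|^2=\int\sigma\chi^2e_0,\qquad(u'_t-u_t,u_t)=0 .$$
Up to the same errors, $k'=k$, and $d'=0$ for $t\ge2a$. On $[a/2,a]$ all changes are $o(1)$. It remains to choose $\kappa$ and then $\delta$ small. ∎

**Proposition 2.6.** *Suppose that a subsolution on $(0,T]$ attains $(u_0,u_1)$, and that $F<B$ on $(0,T]$ for a continuous function $B$. Then (1.1) has infinitely many weak solutions on $[0,T]$ with $E(t)+\eta\int_0^t\|u_t\|^2\le B(t)$ for $0<t\le T$.*

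*Proof.* We start from the given subsolution, with index $n=0$, and apply Lemma 2.5 repeatedly. At step $n$, choose $a$ so that $d^n\le\frac12\,4^{-n-1}$ on $(0,2a]$. Nothing changes before time $a/2$. On $[a/2,T]$ the forces $\xi^0,\dots,\xi^n$ are bounded in $L^2$, and $B-F^n$ has a positive lower bound. A small $\rho$ therefore gives, on $(0,T]$,
$$F^{n+1}<B,\qquad d^{n+1}\le4^{-n-1},\qquad|j^{n+1}-j^n|\le2^{-n},$$
$$\|u_t^{n+1}-u_t^n\|^2\le d^n+4^{-n},\qquad|(\xi^l,u^{n+1}-u^n)|\le2^{-n}\quad(l\le n).$$

Thus $u^n\to u$ in $C^1([0,T];L^2)$, and $j^n$ converges uniformly to a continuous function $j$. By (2.4),
$$j^l-d^l-2^{1-l}\le(\xi^l,u)\le J(u)\le\liminf_nJ(u^n)\le j .$$
Hence $J(u)=j$, and $(\xi^l,u)\to J(u)$ uniformly. For every $\phi$,
$$(\xi^l,\phi)=(\xi^l,u+\phi)-(\xi^l,u)\le J(u+\phi)-J(u)+o(1).$$
Integrating and letting $l\to\infty$ proves (2.2) for $a>0$, and the case $a=0$ follows in the limit. The energy bound follows from $F^n<B$.

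We now count the solutions. We may assume $d^0\not\equiv0$: otherwise $p^0\equiv0$ by (S2), and we first add a small ripple. With small $\rho$ at every step, $u$ is arbitrarily close to $u^0$ in $C([0,T];L^2)$, while $\|u_t\|^2=\lim k^n$ is arbitrarily close to $\|u_t^0\|^2+d^0$. If only finitely many solutions arose, one of them would equal $u^0$ and yet have $\|u_t\|^2=\|u^0_t\|^2+d^0$. This is impossible. ∎

### 2.3 Construction of a subsolution

Write $D_m(f,u)=J_m(u)-(f,u)$. The embedding $BV\subset L^2$ is not compact, and the following lemma takes the place of compactness.

**Lemma 2.7.** *Let $f_n\rightharpoonup f$ and $u_n\rightharpoonup u$ in $L^2$, with $|f_n|_m\le1$ and $u_n$ bounded in $BV$. Then $D_m(f,u)\le\liminf D_m(f_n,u_n)$.*

*Proof.* Let $\phi^L$ denote the truncation of $\phi$ at $\pm L$. Take $\phi\in W^{1,1}$, and let $w$ be optimal for it in (2.1). Using $w$ as a competitor for $\phi^L$ and $0$ for $\phi-\phi^L$, we get
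$$J_m(\phi^L)+J_m(\phi-\phi^L)\le J_m(\phi)+2\int_{\{|\phi|>L\}}|w|\le J_m(\phi)+\frac{2\|w\|\,\|\phi\|}{L}.$$
By (F2)–(F4) and lower semicontinuity, this inequality holds with error $C/L$ on bounded subsets of $BV$.

Since $(f_n,u_n-u_n^L)\le J_m(u_n-u_n^L)$, it follows that $D_m(f_n,u_n)\ge D_m(f_n,u_n^L)-C/L$. Now $u_n^L\to u^L$ strongly in $L^2$. Let $n\to\infty$ and then $L\to\infty$. ∎

For a path $u$ with velocity $v$, the mean force on $[a,b]$ is
$$\xi_{a,b}=-\frac{v(b)-v(a)+\eta(u(b)-u(a))}{b-a}.$$

**Lemma 2.8.** *Let $T'>T$. Let $m,\epsilon,\Delta,\bar k,\rho$ be continuous on $(0,T']$, with $0\le m\le\frac12$, $0<\epsilon<1$ and $\rho>0$. Let $u\in C((0,T'];BV\cap\mathcal N^\perp)$ be a primitive of a function $v$ that is Lipschitz for $|\cdot|_0$ and satisfies $\|v\|^2\le\bar k$. Assume that, locally uniformly in $t\in(0,T')$,*
$$\limsup_{r\to0}|\xi_{t-r,t+r}|_{m(t)}\le1-\epsilon(t),\qquad\limsup_{r\to0}D_{m(t)}(\xi_{t-r,t+r},u(t))\le\Delta(t). \tag{2.11}$$
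*Then there is a triple $(U,w,z)$ on $(0,T]$, with $U\perp\mathcal N$ and the regularity of Definition 2.2, that satisfies (S1) and*
$$|z|\le(1-\epsilon/2)(1-m),\qquad(z,\cdot)\le(1-\epsilon/2)\Psi, \tag{2.12}$$
$$(1-m)\|\nabla U-w\|_1+\Psi(w)\le J_m(u)+\rho,\qquad(z,\nabla U)\ge J_m(u)-\Delta-\rho, \tag{2.13}$$
$$\|U-u\|+|U_t-v|_0\le\rho,\qquad\|U_t\|^2\le\bar k+\rho,\qquad\int_0^t\|U_t-v\|^2\le\rho(t). \tag{2.14}$$

*Proof.* We call a quantity *small* if it can be made smaller than any given positive continuous function on $(0,T]$.

**Smoothing in time.** Let $(\chi_i)$ be a locally finite smooth partition of unity on $(0,T]$, with compact supports in $(0,T')$. Let $\varrho_i$ be an even mollifier of radius $r_i$ that is nonincreasing on $[0,\infty)$. Put $u_i=\varrho_i*u$ and $Su=\sum\chi_iu_i$.

The force of $u_i$ at time $t$ is an average of the $\xi_{t-r,t+r}$ with $r<r_i$. The force $\Xi$ of $Su$ is the $\chi_i$-combination of these forces, minus
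$$\sum_i\big[2\chi_i'(\varrho_i*v-v)+(\chi_i''+\eta\chi_i')(u_i-u)\big].$$
For small radii this sum is small in $|\cdot|_0$, and $Su-u$ is small in $BV$. By (2.11) we obtain
$$|\Xi|_m<1-\tfrac34\epsilon,\qquad(\Xi,Su)>J_m(u)-\Delta-\rho. \tag{2.15}$$
Also $(Su)_t=Sv+\sum\chi_i'(u_i-u)$, and $\varrho_i*v\to v$ in $L^2_{\rm loc}(L^2)$ as $r_i\to0$. Choosing the errors summable in $i$, we obtain (2.14) for $Su$, with strict inequalities.

**Smoothing in space.** By (F4), convexity and a partition of unity in time, there is $\tilde u\in C((0,T'];W^{1,1}\cap\mathcal N^\perp)$ for which $\|\tilde u-u\|$ and $(J_m(\tilde u)-J_m(u))_+$ are small. Put $U=S\tilde u$. The radii are now fixed, so $U-Su$ and its first two time derivatives are small in $L^2$. Thus (2.14) and (2.15) hold for $U$ and its force, which we again call $\Xi$.

The function $(s,t)\mapsto J_{m(t)}(u(s))$ is continuous. If the radii were taken small enough, convexity therefore gives $J_m(U)<J_m(u)+\rho$. Gluing minimizers in (2.1) by a partition of unity gives $w$ and the first part of (2.13).

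**The field $z$.** By (F1) and the Hahn–Banach theorem, $\{|f|_m\le1\}$ is the $L^2$ closure of $-\operatorname{div}\mathcal Z_m$. Suppose that $f$ is continuous in $L^2$ and that $|f|_m<\lambda$, with $\lambda$ continuous. A partition of unity then gives a continuous $z'(t)\in\lambda(t)\mathcal Z_{m(t)}$ for which the remainder $f+\operatorname{div}z'$ is small in $L^2$. The remainder is orthogonal to $\mathcal N$, so it is also small in $|\cdot|_m$.

Apply this to $\Xi$ with $\lambda=1-\frac34\epsilon$. Then apply it to the successive remainders with $\lambda=2^{-l-2}\epsilon$, $l\ge1$. The fields sum uniformly to a field $z$ that satisfies (S1) and (2.12). Finally $(z,\nabla U)=(\Xi,U)$, which completes (2.13). ∎

**Proposition 2.9.** *Let $u_0\in BV$ and $u_1\in L^2$ be orthogonal to $\mathcal N$, and let $\omega$ be continuous, positive and nondecreasing on $(0,T]$. Then some subsolution on $(0,T]$ attains $(u_0,u_1)$ and has $F<E_0+\omega$.*

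*Proof.* Let $T'=T+1$. Let $m:[0,T']\to[0,\frac12]$ be continuous and nondecreasing, with $m(0)=0$ and $m(t)>0$ for $t>0$. Put $\epsilon=m^3$. We choose $m$ at the end, and no constant $C$ depends on it.

**Step 1. A flow with dry friction.** Take a time step $\tau$ dividing $T'$, and write $m_i=m(i\tau)$ and $\epsilon_i=\epsilon(i\tau)$. Start from $u^0=u_0$ and $v^0=u_1$. Let $u^i$ minimize
$$\frac{\|u-u^{i-1}-\tau v^{i-1}\|^2}{2\tau^2}+\frac{\eta\|u-u^{i-1}\|^2}{2\tau}+\Phi_i(u),\qquad\Phi_i(u)=(1-2\epsilon_i)J_{m_i}(u)+\epsilon_iJ_{m_i}(u-u^{i-1}).$$
Put $v^i=(u^i-u^{i-1})/\tau$ and $\xi^i=-(v^i-v^{i-1})/\tau-\eta v^i$. Then $(\xi^i,\phi)\le\Phi_i(u^i+\phi)-\Phi_i(u^i)$ for all $\phi$. The triangle inequality and the choice $\phi=-u^i$ give
$$|\xi^i|_{m_i}\le1-\epsilon_i,\qquad(\xi^i,u^i)\ge(1-3\epsilon_i)J_{m_i}(u^i). \tag{2.16}$$
In particular $u^i,v^i\perp\mathcal N$. Next take $\phi=u^{i-1}-u^i$ and sum. Since $m$ is nondecreasing,
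$$\tfrac12\|v^i\|^2+(1-2\epsilon_i)J_{m_i}(u^i)+\sum_{l\le i}\big(\eta\tau\|v^l\|^2+\epsilon_lJ_{m_l}(u^l-u^{l-1})\big)\le E_0. \tag{2.17}$$

Let $u_\tau$ and $v_\tau$ equal $u^i$ and $v^i$ on $((i-1)\tau,i\tau]$. They are bounded in $BV$ and $L^2$ respectively, and $|v_\tau(t)-v_\tau(s)|_0\le C(|t-s|+\tau)$. Along a sequence $\tau\to0$ they converge weakly in $L^2$, at every time, to limits $u$ and $v$. Here $u=u_0+\int_0^tv$, $v(0)=u_1$, and $v$ is Lipschitz for $|\cdot|_0$. From (2.17),
$$\|v(t)\|^2\le\bar k(t):=2\Big(E_0+Cm(t)-J(u(t))-\eta\int_0^t\|v\|^2\Big). \tag{2.18}$$

The friction term in (2.17) bounds the variation of $u_\tau$ on $[a,T']$, measured in the seminorm $J$, by $2E_0/\epsilon(a)$. The same bound holds for $u$, so $u$ has one-sided limits in the norm of $BV$ at positive times. Since $u$ is continuous in $L^2$, we conclude that $u\in C((0,T'];BV)$. In particular $\bar k$ is continuous on $(0,T']$.

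**Step 2. The mean forces.** Let $0<a\le a'<b'\le b$. The function $\xi_{a',b'}$ is the weak limit of the mean of the corresponding $\xi^i$. By (2.16), $|\xi_{a',b'}|_{m(a)}\le1-\epsilon(a)$, and for these indices
$$D_{m(a)}(\xi^i,u^i)\le R+o(1),\qquad R:=C\epsilon(b)+C(m(b)-m(a)).$$
The functional $D_{m(a)}(\xi^i,\cdot)$ is $2$-Lipschitz for $J$. We may thus replace $u^i$ by $u_\tau(a')$ at the cost of $2V_\tau(a',b')$, where $V_\tau$ is the variation of $u_\tau$ in $J$. Averaging over $i$ and using Lemma 2.7, we find
$$D_{m(a)}(\xi_{a',b'},u(a'))\le R+2\liminf_{\tau\to0}V_\tau(a',b').$$

Now divide $[a,b]$ into $L$ equal intervals $[a',b']$. Replace $u(a')$ by $u(a)$, and average the $L$ inequalities. The variations contribute at most $4E_0/(L\epsilon(a))$. Letting $L\to\infty$ gives
$$D_{m(a)}(\xi_{a,b},u(a))\le R+2\max_{s\in[a,b]}J(u(s)-u(a)).$$
By the continuity of $m$ and $u$, (2.11) holds with $\Delta=C\epsilon$.

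**Step 3. Smoothing and repair.** Apply Lemma 2.8 with $\rho=\epsilon$, and put $p=\nabla U-w$. Subtracting the two inequalities in (2.13) gives
$$\big[(1-m)\|p\|_1-(z,p)\big]+\big[\Psi(w)-(z,w)\big]\le C\epsilon .$$
Both brackets are nonnegative by (2.12). Also $\|p\|_1+\|w\|_1+\Psi(w)\le C$, by (2.13) and (F2). Therefore
$$\Psi(w)-(z,w)\le C\epsilon,\qquad\|p\|_1-(z,p)\le Cm,\qquad\|p\|_1+\Psi(w)\le J(u)+Cm .$$

Lemma 2.3 applies with $\theta=\epsilon/2$, and gives $\hat w$ and $\zeta$ with $\|\zeta\|_{C^2}\le Cm^{3/2}$. If $\sup m$ is small, then $|z+\zeta|\le1-m+Cm^{3/2}<1$. So $(U+\mathcal I\operatorname{div}\zeta,\ \hat w,\ z+\zeta)$ is a subsolution.

Since $m$ is nondecreasing, $\mathcal I\operatorname{div}\zeta$ and its time derivative are $O(m(t)^{3/2})$ in $C^1(\overline\Omega)$. Combining the bounds above with (2.14) and (2.18), we obtain
$$F(t)\le E_0+Cm(t)+C\varpi(m(t)^3).$$
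Together with (2.14) and $m(0)=0$, this shows that the data are attained. Finally, choose $m$ so small that $Cm+C\varpi(m^3)<\omega$ on $(0,T]$. ∎

The two propositions give the main result.

**Theorem 2.10.** *Let $J$ be TV or TGV, let $u_0\in BV(\Omega)$ and $u_1\in L^2(\Omega)$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. Then (1.1) has infinitely many global weak solutions with*
$$E(t)+\eta\int_0^t\|u_t\|^2\,ds\le E(0)+\omega(t)\qquad(t>0).$$
*If $J(u_0)>0$ and $0\le\eta'<\eta$, it has infinitely many global weak solutions with*
$$E(t)+\eta'\int_0^t\|u_t\|^2\,ds\le E(0)\qquad(t>0).$$

*Proof.* Replacing $\omega$ by $t^{-1}\int_0^t\omega$, we may assume that it is continuous. Propositions 2.9 and 2.6 give infinitely many solutions on $[0,1]$ with error $\omega/2$. Continue each of them to $[n,n+1]$, for $n=1,2,\dots$, with the constant error $2^{-n-1}\omega(1)$. This proves the first claim.

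For the second, let $\kappa(t)$ be the infimum of $\int_0^t\|u_t\|^2$ over all global weak solutions with the given data. For a cutoff $\chi\in C_c^1((0,t);[0,1])$, the choices $\phi=\pm\chi u$ in (2.2) give
$$\int\chi J(u)=\int\chi\|u_t\|^2+\int(\chi'-\eta\chi)(u_t,u).$$
If $\kappa(t)=0$, a minimizing sequence converges to $u_0$ in $C([0,t];L^2)$. The identity and lower semicontinuity then force $J(u_0)=0$. So $\kappa$ is positive and nondecreasing, and we take $\omega=(\eta-\eta')\kappa$. ∎

## 3. Uniqueness and non-uniqueness results.

We now impose the exact inequality (1.2) and take $u_1=0$. Both non-uniqueness results use the following observation.

(∗) *If a subsolution on $(0,T]$ attains the data and has $F<E_0$, then there are infinitely many global admissible solutions for which (1.2) is strict on $(0,T]$.*

Indeed, apply Proposition 2.6 with $B=(F+E_0)/2$. Then continue beyond $T$ by Theorem 2.10, with $\omega\equiv E_0-B(T)$.

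**Theorem 3.1.** *Let $J$ be TV or TGV, and let $f\in BV(\Omega)$ and $\rho>0$. There is an image $u_0$ with $\|u_0-f\|\le\rho$ and $J(u_0)=J(f)+\rho$ that has infinitely many global admissible solutions.*

*Proof.* We may assume $f\perp\mathcal N$. Put $L=J(f)+\rho$. Call a subsolution on the closed interval $[0,T]$ *good* if $u_t(0)=0$ and $F<L$. A good subsolution has $k\le2L$.

Take a subsolution that attains $(f,0)$, and a small time $t_0$. Then $(u(t_0)-\mathcal I[\xi(t_0)],\,w(t_0),\,z(t_0))$ is good on a short interval $[0,T]$, and its initial value is within $\rho/2$ of $f$.

We use two operations. Each applies Lemma 2.4 with $I'=[0,a]$ and $I''=[0,2a]$, where first $a$ and then $\delta$ is chosen small. Let $\psi$ be a cutoff that equals one near $0$ and vanishes for $t\ge a$.

**(a) Reducing $d(0)$.** Repeat the construction in Lemma 2.5 with spatial squares as cells and $\chi=\chi_0(x_1/h)\chi_0(x_2/h)$. Freeze $p_0$ and $z_0$ at time zero, and use the stationary phase $\vartheta=n\cdot x/\delta$. For small $a$, (2.10) holds on $[0,a]$. With $Y=\delta^2\chi G(\vartheta)p_0$ and $\psi_\delta(t)=\psi(t/\delta^3)$, put
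$$\bar z=(\psi''+\eta\psi')Y+\psi_\delta\chi g(\vartheta)b_0,\qquad\bar u=\psi\operatorname{div}Y+\mathcal I\big[\psi_\delta\operatorname{div}(\chi g(\vartheta)b_0)\big].$$
This pair satisfies (S1), and the last term is $O(\delta)$ in $C^1([0,T];W^{1,\infty})$. As before, up to errors $O(\kappa)+o(1)$ on $[0,a]$,
$$u'_t=u_t,\qquad j'=j,\qquad d'=\int(1-\sigma\psi\psi_\delta\chi^2)e_0 .$$
For small $\kappa$ the new subsolution is good, and $d'(0)$ and $|j'(0)-j(0)|$ are as small as we wish.

**(b) Raising $j(0)$.** Let $\ell=L-j(0)$, and suppose $d(0)\le\ell/4$. Add a ripple, with $c$ chosen so that $\pi_c(0)=\ell/2$. The expression (2.8) is even and convex in the amplitude, so $\pi_c(t)\le\ell/2+2\|p(t)-p(0)\|_1$. Up to an error that vanishes with $a$ and $\delta$, we have on $[0,a]$
$$F'\le j(0)+\frac\ell8+\frac32\cdot\frac\ell2=L-\frac\ell8 .$$
The new subsolution is good, and $L-j'(0)=\ell/2+o(1)$.

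**The limit.** Both operations leave $(w,z)$ unchanged on $[2a,T]$. They change $u$ in $C([0,T];L^2)\cap C^2([2a,T];W^{1,1})$, and $F$ on $[2a,T]$, by arbitrarily small amounts.

Alternate the two operations, with $a\to0$ and rapidly decreasing changes. We can arrange that $j^n(0)\to L$, that $d^n(0)\to0$ along the steps of type (a), and that
$$|(\xi^l(0),u^{n+1}(0)-u^n(0))|\le2^{-n}\qquad(l\le n).$$
We also keep the change of $F$ on $[2a,T]$ at step $n$ below $2^{-n-2}\min_{l\le n}\min(L-F^l)$.

The limit is a subsolution on $(0,T]$ with $F<L$. It is continuous in $L^2$ up to $t=0$, and its initial value satisfies $\|u_0-f\|\le\rho$. By (2.4), $J(u_0)\ge\limsup_l(\xi^l(0),u_0)\ge L$. On the other hand $J(u)\le j\le j+\frac12k<L$ for $t>0$. Lower semicontinuity now gives $J(u_0)=L$, and $k(t)\to0$ as $t\to0$. So the limit attains $(u_0,0)$, and (∗) applies. ∎

The next example and Theorem 3.5 concern TV on $\Omega=(-1,2)\times(0,1)$. Let $S=(0,1)^2$, and define
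$$u_0^\alpha=-1\ \text{ for }x_1<0,\qquad u_0^\alpha=q:=x_1+\alpha\sin\pi x_1\cos\pi x_2\ \text{ in }S,\qquad u_0^\alpha=2\ \text{ for }x_1>1 .$$
We also put
$$z^*=\min\{1+x_1,\,1,\,2-x_1\}\,e_1,\qquad\phi^*=\operatorname{div}z^*=1_{\{x_1<0\}}-1_{\{x_1>1\}},\qquad A=\mathcal I1 .$$
Every Lipschitz field $z$ that is tangential on $\partial\Omega$ satisfies $-(\operatorname{div}z,\phi)=\int z\cdot dD\phi$ for $\phi\in BV$.

**Theorem 3.2.** (Failure of weak–strong uniqueness) *For small $\alpha>0$, the TV flow from $u_0^\alpha$ has a piecewise analytic strong solution on some interval $[0,T]$. It also has infinitely many global admissible solutions, none of which agrees with the strong solution on any interval $[0,t]$ with $t>0$.*

*Proof.* Write $\nu(p)=p/|p|$. Call a function on $\mathbb R^2$ *symmetric* if it is $2$-periodic in both variables, odd in $x_1$ and even in $x_2$. Such a function vanishes on the vertical sides of $S$, and its $x_2$-derivative vanishes on all of $\partial S$.

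**The strong solution.** By the Cauchy–Kovalevskaya theorem and periodicity, the equation $U_{tt}+\eta U_t=\operatorname{div}\nu(\nabla U)$ with data $(q,0)$ has an analytic solution on $\mathbb R^2\times[0,T]$, with $\partial_1U>0$. By uniqueness, $U-x_1$ is symmetric. Hence $\nu(\nabla U)=e_1$ on $\partial S$.

Outside $S$, replace $U$ by $u_0^\alpha+A(t)\phi^*$ and replace the field $\nu(\nabla U)$ by $z^*$. The resulting field is Lipschitz and tangential on $\partial\Omega$. While $A<1$ both jumps of $U$ are positive, so the field equals $DU/|DU|$ on the support of $DU$. Thus $U$ is a strong solution.

**The subsolution.** The function $H=\operatorname{div}\nu(\nabla q)$ is symmetric, and $H=-\alpha\pi^2\sin\pi x_1\cos\pi x_2+O(\alpha^2)$ in $C^1$. For small $\alpha$ we therefore have
$$\Gamma:=\int_S\nabla H\cdot D\nu(\nabla q)\nabla H\,dx=\tfrac14\pi^6\alpha^2+O(\alpha^3)>0 .$$
We let the field turn twice as fast as it does in the strong solution. Put
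$$z=\nu(\nabla q+t^2\nabla H)\ \text{ in }S,\qquad z=z^*\ \text{ outside }S,\qquad u=u_0^\alpha+\mathcal I\big[(1-t^5)\operatorname{div}z\big].$$
Again $z=e_1$ on $\partial S$. The path $u$ is smooth in time with values in $BV$, and its jumps are positive for small $t$. In $S$,
$$u=q+\tfrac12t^2H+O(t^3),\qquad u_t=tH+O(t^2),\qquad z-\nu(\nabla u)=\tfrac12t^2D\nu(\nabla q)\nabla H+O(t^3),$$
where the first two expansions hold in $C^1$. Since $|p|\,D\nu(p)$ is an orthogonal projection, it follows that
$$E'+\eta\|u_t\|^2=\int_S(\nu(\nabla u)-z)\cdot\nabla u_t+O(t^5)=-\tfrac12\Gamma t^3+O(t^4),$$
$$\Delta:=J(u)-(\xi,u)=\tfrac12\int_S|\nabla u|\,|z-\nu(\nabla u)|^2+O(t^5)=\tfrac18\Gamma t^4+O(t^5).$$

Subtract the mean of $u$, and apply Lemma 2.8 with $m=0$, $\epsilon=\rho=t^5$ and $\bar k=\|u_t\|^2$. For TV the result is a subsolution. It attains the data and has $j\le J(u)+t^5$ and $d\le\Delta+2t^5$. Hence
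$$F\le E_0-\tfrac18\Gamma t^4+\tfrac1{16}\Gamma t^4+O(t^5)<E_0$$
for small $t>0$. Now (∗) gives infinitely many solutions with strict inequality in (1.2), whereas the strong solution has equality. ∎

Weak–strong uniqueness does hold for certain solutions with constant force. The proof is a relative energy argument.

**Lemma 3.3.** *Let $U$ be a strong solution of the TV or TGV flow on $[0,t_1]$, with any initial velocity, whose force $\Xi$ does not depend on time. Suppose that for each $t_2<t_1$ there is $\tau>0$ with $\Xi\in\partial J(U+\tau U_t)$ on $[0,t_2]$. Then $U$ is the only admissible solution on $[0,t_1]$ with its data.*

*Proof.* Let $u$ be admissible, put $e=u-U$, and work on $[0,t]$ with $t\le t_2$. Subtract the energy identity for $U$ from (1.2), and use $J(u)-J(U)\ge(\Xi,e)$. This gives
$$\tfrac12\|e_t\|^2\le-(e_t,U_t)-(\Xi,e)-2\eta\int_0^t(e_t,U_t)=\Lambda_e(U_t).$$
We have $\Lambda_e(\phi)=\Lambda_u(\phi)-\int_0^t(\Xi,\phi)$. So (2.3) gives $\Lambda_e(u)\ge0$ and $\Lambda_e(U+\tau U_t)\le0$. Therefore
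$$\tfrac\tau2\|e_t\|^2\le-\Lambda_e(U)\le\Lambda_e(e)\le\int_0^t\|e_t\|^2+\|e_t\|\,\|e\| .$$
Since $\|e\|^2\le t\int_0^t\|e_t\|^2$, Young's and Grönwall's inequalities give $e=0$. ∎

**Theorem 3.4.** *Let $J$ be TV or TGV, and suppose that $\lambda u_0\in\partial J(u_0)$ with $\lambda>0$ and $u_0\ne0$. Then $u_0$ has exactly one global admissible solution.*

*Proof.* Solve $a''+\eta a'+\lambda\operatorname{sign}a=0$ with $a(0)=1$ and $a'(0)=0$, from one zero of $a$ to the next. Since $\frac12a'^2+\lambda|a|\ge\lambda e^{-2\eta t}$, the zeros are simple and do not accumulate. So $U=a(t)u_0$ is a global strong solution.

Start from time zero or from a zero of $a$, and fix a time before the next zero. Up to that time the force is constant, and $a+\tau a'$ has the sign of $a$ if $\tau$ is small. Lemma 3.3 therefore applies on each interval in turn. ∎

**Theorem 3.5.** (Breakdown of strong solutions) *The image $u_0^0$ lies in the domain of $\partial J$. Define $t_1$ by $A(t_1)=1$. Then the TV flow from $u_0^0$ has no strong solution on $[0,T]$ for any $T>t_1$.*

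*Proof.* For $c\le1$ we have $J(u_0^0+c\phi^*)=3-2c=(-\phi^*,u_0^0+c\phi^*)$. Hence $-\phi^*\in\partial J(u_0^0+c\phi^*)$. By Lemma 3.3, a strong solution $u$ on $[0,T]$ would equal $u_0^0+A(t)\phi^*$ up to time $t_1$.

Put $c=sA'(t_1)>0$. Since $u_{tt}\in L^2(0,T;L^2)$,
$$u(t_1+s)=u_0^0+(1+c)\phi^*+r,\qquad\|r\|=o(s^{3/2}).$$
The total variation is at least the difference of the means over the strips $\{1-c<x_1<1\}$ and $\{0<x_1<c\}$. Thus
$$J(u(t_1+s))\ge1-c-o(s).$$

The force is square integrable in time. So along some sequence $s\to0$ we have $\xi(t_1+s)\in\partial J(u(t_1+s))$ and $\|\xi(t_1+s)\|=o(s^{-1/2})$. The function $\tilde u=\max\{c,\min\{x_1,1-c\}\}$ is within $O(s^{3/2})$ of $u(t_1+s)$ in $L^2$. The subgradient inequality gives
$$J(u(t_1+s))\le J(\tilde u)+o(s)=1-2c+o(s).$$
The two bounds contradict each other. ∎

## 4. Regularization property of the flows.

In denoising, the stopping time serves as the regularization parameter. Baravdish et al. (2019) select it by a discrepancy principle, assuming that a global solution exists. Despite non-uniqueness, this rule applies to every global admissible solution with $u_1=0$. It also applies to the solutions of Theorem 2.10 with $u_1=0$ and bounded $\omega$.

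**Theorem 4.1.** *Let $u$ be a global weak solution with $u_1=0$ for which $E(t)+\eta\int_0^t\|u_t\|^2$ is bounded. Then $u(t)\to\Pi u_0$ in $L^2$ as $t\to\infty$.*

*Suppose also that $\|u_0-u^\dagger\|\le\delta$ and $0<2\delta<\|u^\dagger-\Pi u^\dagger\|$, where $u^\dagger$ is the exact image. Then there is a first time $T_\delta$ with $\|u(T_\delta)-u_0\|=\delta$, and $\|u(T_\delta)-u^\dagger\|\le2\delta$.*

*Proof.* We have $\Pi u\equiv\Pi u_0$. By (F2), $\|u-\Pi u_0\|\le CJ(u)$, which is bounded. By (2.3),
$$\int_0^tJ(u)=\int_0^t\|u_t\|^2-(u_t,u)(t)-\frac\eta2\big(\|u(t)\|^2-\|u_0\|^2\big),$$
and the right-hand side is bounded. So $\|u-\Pi u_0\|$ is integrable on $(0,\infty)$. It is also Lipschitz, and therefore tends to zero.

The continuous function $\|u(t)-u_0\|$ starts at zero. It tends to $\|u_0-\Pi u_0\|\ge\|u^\dagger-\Pi u^\dagger\|-\delta>\delta$. Hence $T_\delta$ exists, and the error bound follows from the triangle inequality. ∎

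## 5. Conclusion.

In the plane, the damped second order TV and TGV flows have global weak solutions for all data of finite energy, with no smoothing of the equation. The energy inequality does not select one of them. For TV it need not select a strong solution when one exists, and strong solutions need not persist. A well-posed model of this kind needs a further selection principle or a regularization.

We have not proved that every datum has a solution satisfying (1.2) exactly. Theorem 2.10 gives this only up to an arbitrarily small prescribed error, and Section 3 removes the error for particular data. Uniqueness among strong solutions, and the case of three-dimensional images, are also not settled here.
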